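# HOW MUCH MUST BE REMEMBERED TO GUESS THE PAST OF A DETERMINISTIC PROCESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ornstein showed that an unobserved output of a deterministic stationary process can be guessed from the later outputs, without knowing the process. Suppose the guesser may keep only $s(n)$ bits after $n$ outputs. If $s$ is nondecreasing and $\liminf s(n)/n=0$, we construct an ergodic deterministic binary process on which every such guesser, even one that knows the process, does barely better than a coin. For concave $s$ with $\log_2 n\le s(n)=o(n)$ we find the exact threshold. One randomized guesser works for all ergodic binary processes whose lower slow entropy on the scale $s$ is less than 1, and none works for all those for which it is at most 1.

## Introduction

A process will mean a stationary sequence $X=(X_i)_{i\in\mathbb Z}$ of 0's and 1's. We write $X_a^b=(X_a,\dots,X_b)$, denote the shift by $T$, and take logarithms to base 2. The process is *deterministic* if it has entropy zero. In that case $X_0$ is almost surely a function of $X_t^\infty$, for every $t$.

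Answering a question of Cover, Ornstein [11] found one scheme which reads $X_1,X_2,\dots$ and, for every ergodic process, converges almost surely to the conditional law of $X_0$ given $X_1^\infty$. He singled out the deterministic case, where the guess for $X_0$ is eventually correct, as a strong sense in which the future determines the past.

His scheme, like the later ones of Algoet [1] and of Morvai, Yakowitz and Györfi [9], searches for repetitions of longer and longer initial segments. It therefore keeps everything it has seen. For general processes there is a simple reason for this.\* For deterministic processes one could hope to keep much less, since the outputs compress to $o(n)$ bits, and whatever is forgotten is still determined by what is to come. We will find out how far this hope is justified.

\* *Suppose a nonrandomized scheme stops distinguishing two words $u,v$ of length $n$ once it has read them. Take a Markov chain of order $n$ with positive transitions in which $X_0$ has different laws given $X_1^n=u$ and given $X_1^n=v$. The two conditional laws of $X_{n+1}^\infty$ are equivalent, so the scheme cannot converge correctly in both cases.*

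Let $s\ge0$ be nondecreasing. A *machine with memory $s$* has state sets $\Sigma_n=\{1,\dots,\lfloor 2^{s(n)}\rfloor\}$. It starts at $S_0=1$, moves to $S_n=\phi_n(S_{n-1},X_n)\in\Sigma_n$, and guesses $f_n(S_n)\in\{0,1\}$. The maps $\phi_n,f_n$ are arbitrary, so the clock and all computation are free. A *scheme* is a machine chosen at random, independently of the process, so coin tosses are free as well. A scheme *works* for $X$ if almost surely $f_n(S_n)=X_0$ for all large $n$.

**THEOREM 1.** *Let $s\ge 0$ be nondecreasing. If $\liminf s(n)/n=0$ and $0<\varepsilon<1/2$, there is an ergodic deterministic process such that*
$$\mathbb P\{f_n(S_n)=X_0\}\le \tfrac12+\varepsilon\quad\text{for all }n \tag{1}$$
*for every scheme with memory $s$. If $\liminf s(n)/n>0$, one machine with memory $s$ works for all deterministic processes.*

The process is chosen before the scheme. So the obstacle is not ignorance of the process.

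To describe what sublinear memory can do, call $s:[0,\infty)\to[0,\infty)$ a *scale* if it is concave and unbounded and $s(x)/x\to0$. Let $C(n,\delta)$ be the least size of a set of $n$-words whose expected Hamming distance from $X_1^n$ is at most $\delta n$. Put
$$h_s(X)=\sup_{\delta>0}\ \liminf_{n\to\infty}\frac{\log C(n,\delta)}{s(n)} .$$
This is the lower slow entropy of Katok and Thouvenot [6]; see also Ferenczi [5]. It is an isomorphism invariant, although we will not use that. Describing $X_1^n$ by a nearest word of the set and an error pattern gives
$$H(X_1^n)\le \log C(n,\delta)+nH(\delta)\qquad(\delta\le 1/2), \tag{2}$$
where $H(\delta)$ is the binary entropy function. Thus $h_s(X)<\infty$ implies that $X$ is deterministic.

**THEOREM 2.** *Let $s$ be a scale.*

(a) *There is a scheme with memory $s$ that works for every ergodic process with $h_s<1$.*

(b) *Suppose $s(n)\ge\log n$ for large $n$. For every scheme with memory $s$ and every $\varepsilon>0$, there is an ergodic process with $h_s\le1$ for which (1) holds.*

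(c) *If $s(n)/\log n\to\infty$ and $s(2n)/s(n)\to1$, the process of Theorem 1, which defeats all schemes at once, can be taken to have $h_s=1$.*

For example, $(n+1)^c$ states suffice for all ergodic processes whose covering numbers are $O(n^{c'})$ for some $c'<c$. For $c\ge1$ the threshold exponent cannot be raised. In general, from $\log n$ upward, slow entropy is exactly the worst-case memory cost of Ornstein's theorem. We make no claim of sharpness below $\log n$.

The closest earlier lower bound we know is due to Chandgotia and Weiss [2]. They showed that if the outputs at a fixed set of times determine $X_0$ for every deterministic process, then that set has bounded gaps. So a machine that merely stores prescribed outputs needs linear memory. Theorem 1 allows it to store anything at all. Time-varying machines with limited memory go back to Cover's work on hypothesis testing [3]. Kosoy [7] has given space-efficient forward predictors for highly repetitive individual sequences.

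Our examples are stationary relatives of pseudorandom generators for bounded space, as in Nisan [10]. The union bound over machines in Theorem 1 is the usual counting argument of that subject, and Lemma 3 uses a random trellis code. Our scheme uses the random binning of Slepian and Wolf [12], in a sequential form like that of Draper, Chang and Sahai [4]. Lemma 4 is the recurrence argument of [9], arranged to fit in spare memory.

We will use two standard inequalities (see [8]). If the $i$th difference of a martingale lies, given the earlier ones, in an interval of length $c_i$, then the sum of the differences exceeds $a>0$ with probability at most $\exp(-2a^2/\sum c_i^2)$. The same bound holds for $F-\mathbb EF$, when $F$ is a function of independent variables and changing the $i$th variable changes $F$ by at most $c_i$.

---

We begin with the examples. They are obtained from coin tossing by removing entropy in stages, in such a way that the machine gains almost nothing at any stage.

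A *block law of length $N$* is a probability $\pi$ on $\{0,1\}^N$. Let $\pi^k$ be the law of $k$ independent blocks written in succession. Let $\mu_\pi$ be the process made of independent $\pi$-blocks with a uniformly distributed phase. It is ergodic, and $\mu_{\pi^k}=\mu_\pi$. Let $W(\pi,n)$ be the number of $n$-words that occur inside words of the support of $\pi$.

Fix a machine. For $1\le u\le v\le N$, let $S_{u,v}(w)$ be its state after it starts afresh and reads $w_{u+1},\dots,w_v$. A *test* is a function
$$\tau(w)=(-1)^{w_u}\chi(S_{u,v}(w)),\qquad \chi:\Sigma_{v-u}\to\{-1,1\}.$$
The *advantage* $\beta(\pi)$ is the largest mean $\pi(\tau)$ of a test. If $e_S$ denotes the unit vector of the state $S$, then
$$\beta(\pi)=\max_{u\le v}\Big\|\sum_w\pi(w)(-1)^{w_u}e_{S_{u,v}(w)}\Big\|_1 .$$
For a scheme, $\bar\beta(\pi)$ is the mean of $\beta(\pi)$ over its coins.

Suppose $w$ is cut into blocks, and we freeze the blocks after the one containing $u$. A test of $w$ then becomes a test of that one block. In particular $\beta(\pi^k)\le\beta(\pi)$.

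Call $\pi'$ a *$(j,\gamma)$-thinning* of $\pi$ if, for some $k\ge2$, its support lies in that of $\pi^k$, and $|\pi'(E)-\pi^k(E)|\le\gamma$ for every event $E$ that prescribes the values of at most $j$ coordinates. Put $\gamma_j=\varepsilon2^{-j}$.

**LEMMA 1.** *Let $\pi_1$ be one toss of a fair coin, and let $\pi_{j+1}$ be a $(j,\gamma_j)$-thinning of $\pi_j$. Let $N_j$ be the length of $\pi_j$. Then $\mu_{\pi_j}$ converges to an ergodic process, for which*

(i) *$\mathbb P\{f_n(S_n)=X_0\}\le\frac12+\frac12\sup_j\bar\beta(\pi_j)$ for every scheme and every $n$;*

(ii) *$C(n,n/N_j)\le W(\pi_j,n)$ for $n\le N_j$.*

PROOF. Given the phase, an event prescribing at most $j$ coordinates splits into at most $j$ independent events, each inside a block of length $N_{j+1}$. Its probabilities under $\mu_{\pi_j}$ and $\mu_{\pi_{j+1}}$ therefore differ by at most $j\gamma_j$. So the processes converge, and the convergence is uniform over events prescribing a bounded number of coordinates, wherever these lie. For cylinders $E,E'$ the relation
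$$\frac1n\sum_{i=1}^n\mu(E\cap T^{-i}E')\to\mu(E)\mu(E')$$
thus passes to the limit, which is ergodic.

Under $\mu_{\pi_j}$ the times $0$ and $n$ lie in one block with probability at least $1-n/N_j$. Given such a phase, $(-1)^{X_0+f_n(S_n)}$ is a test of that block. Letting $j\to\infty$ gives (i).

For $i\ge j$, the process $\mu_{\pi_i}$ is a concatenation of words from the support of $\pi_j$, with uniform phase. So $X_1^n$ is one of the words counted by $W(\pi_j,n)$ with probability at least $1-n/N_j$. This too passes to the limit and gives (ii). ∎

We have two ways of thinning. The first keeps only the windows of one long random word.

**LEMMA 2.** *Let $\pi$ have length $N$, and let $2\le k\le M$. Draw independent $\pi$-blocks $B_1,\dots,B_{M+k-1}$. Let $\pi'$ be the law of $B_i\cdots B_{i+k-1}$, with the blocks held fixed and $i$ uniform in $\{1,\dots,M\}$. Then $W(\pi',n)\le2MN$ for all $n$. Moreover, over the draw of the blocks:*

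(i) *$\pi'$ fails to be a $(j,\gamma)$-thinning with probability at most $2(2kN+1)^j e^{-\gamma^2M/j^2}$;*

(ii) *for each machine and each of its tests $\tau$, the probability that $\pi'(\tau)>\beta(\pi)+\gamma$ is at most $e^{-\gamma^2M/2}$.*

PROOF. The whole word has length at most $2MN$, which bounds $W$.

There are at most $(2kN+1)^j$ events $E$ to consider in (i). Each $\pi'(E)$ has mean $\pi^k(E)$, and changing one block changes it by at most $j/M$. The bounded differences inequality gives (i).

For (ii), reveal the blocks from right to left. Consider the value of $\tau$ on the $i$th window. It becomes known when we reveal the block containing position $u$ of that window. Given the blocks to the right, it is a test of this block, so its conditional mean is at most $\beta(\pi)$. These blocks are distinct for distinct $i$, and the martingale inequality applies with $c_i=2/M$. ∎

PROOF OF THEOREM 1, FIRST PART, AND OF THEOREM 2(c). Pass from $\pi_j$ to $\pi_{j+1}$ by Lemma 2 with $k=2$, so that $N_{j+1}=2^j$. Let $\sigma=\lfloor2^{s(2^j)}\rfloor$. A test at this length is specified by $u$, $v$, the maps $\phi_1,\dots,\phi_{2^j}$, and $\chi$. So all machines together have at most
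$$4^j\,\sigma^{2\sigma 2^j}\,2^\sigma$$
tests. Take $M=\lceil A\,8^j\sigma\log(2\sigma)\rceil$. If $A=A(\varepsilon)$ is large, the probabilities in Lemma 2, with $\gamma=\gamma_j$, add up to less than 1 for every $j$.

We can therefore choose a $(j,\gamma_j)$-thinning with $\beta(\pi_{j+1})\le\beta(\pi_j)+\gamma_j$ for all machines simultaneously. Since $\beta(\pi_1)=0$, Lemma 1 gives an ergodic process satisfying (1). It also gives, for each fixed $r\ge1$,
$$\log C(2^{j-r},2^{-r})\le s(2^j)+\log(1+s(2^j))+4j+O(1). \tag{3}$$
Monotonicity of $s$ gives $\liminf s(2^j)/2^j=0$. By (2) and (3), the entropy is at most $H(2^{-r})$ for every $r$, so it is zero.

Under the hypotheses of 2(c), the right side of (3) is $(1+o(1))s(2^{j-r})$. Hence $h_s\le1$. Equality follows from 2(a), which is proved below. ∎

The long word is wasteful when $s$ grows like a power of $n$, since a short piece of a block then carries as much information as the whole block. The second way of thinning feeds in the randomness gradually.

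**LEMMA 3.** *Let $\pi$ have length $L$. Let $J\ge2$, $d\ge1$ and $Q$ be integers with*
$$2^{s((r+1)L)}\le Q^{r+d}\qquad(r=0,1,2,\dots). \tag{4}$$
*Draw independent $\pi$-blocks $\Phi_i(y)$, for $1\le i\le J$ and $y\in\{1,\dots,Q\}^{d+1}$. Holding these tables fixed, let $\pi'$ be the law of*
$$\Phi_1(U_1^{1+d})\,\Phi_2(U_2^{2+d})\cdots\Phi_J(U_J^{J+d}),$$
*where the $U_i$ are independent and uniform in $\{1,\dots,Q\}$. Then $W(\pi',pL)\le JL\,Q^{p+1+d}$ for $1\le p\le J$. Moreover, over the draw of the tables:*

(i) *$\pi'$ fails to be a $(j,\gamma)$-thinning with probability at most $(2JL+1)^jJ/(\gamma^2Q)$;*

(ii) *for each machine with memory $s$, $\ \mathbb E(\beta(\pi')-\beta(\pi))^+\le (JL)^2\,4^J Q^{-1/2}$.*

PROOF. A subword of length $pL$ meets at most $p+1$ blocks. It is determined by its position and at most $p+1+d$ of the $U_i$. This bounds $W$.

For each value of $U$, the word produced has law $\pi^J$ over the draw of the tables. The words produced by two values are independent unless these values agree on one of the $J$ intervals $[i,i+d]$. So $\pi'(E)$ has mean $\pi^J(E)$ and variance at most $J/Q$. Chebyshev's inequality gives (i).

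For (ii), fix $u\le v$. Renumber the blocks, tables and $U_i$ so that $u$ lies in block $0$ and $v$ in block $m<J$. Let $Y_i=\Phi_i(U_i^{i+d})$. Then
$$(-1)^{w_u}e_{S_{u,v}(w)}=A_m(Y_m)\cdots A_1(Y_1)\,a(Y_0).$$
Here $a(y)$ is the signed unit vector produced in block 0, and $A_i(y)$ is the matrix of the machine's transition across block $i$. In the last block the reading stops at $v$.

Write $a=\bar a+\tilde a$ and $A_i=\bar A_i+\tilde A_i$, where a bar denotes the mean under $\pi$. On $\ell^1$ the matrices $A_i,\bar A_i$ have norm 1, and $\tilde A_i,\tilde a$ have norm at most 2. The term $A_m\cdots A_1\bar a$ has norm at most $\|\bar a\|_1\le\beta(\pi)$.

Expand the remaining product $A_m\cdots A_1\tilde a$ into $2^m$ terms, according to the set $I\ni0$ of indices carrying a tilde. Fix $I$. Let $r$ be its least element for which $I\cap(r,r+d]$ is empty, and let $V$ be the product of the factors of index at most $r$. The vector $V$ depends on $U$ only through $U_0^{r+d}$, and the other factors depend only on the later $U_i$. So the average of this term over $U$ has norm at most $2^{m-r}\|\bar V\|_1$, where
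$$\bar V=Q^{-(r+d+1)}\sum_{y\in\{1,\dots,Q\}^{r+d+1}}V(y).$$

The intervals $[i,i+d]$ with $i\in I$, $i\le r$, cover $[0,r+d]$. So if $y\ne y'$, they differ on one of these intervals. The table entry $\Phi_i(y_i^{i+d})$ then occurs in exactly one factor of $V(y)$, a factor of mean zero, and does not occur in $V(y')$. Hence $\mathbb E\langle V(y),V(y')\rangle=0$, and
$$\mathbb E\|\bar V\|_2^2\le4^{r+1}Q^{-(r+d+1)}.$$

By the end of block $r$ the machine has read fewer than $(r+1)L$ symbols. By (4), $\bar V$ has at most $Q^{r+d}$ coordinates. Cauchy–Schwarz gives $\mathbb E\|\bar V\|_1\le2^{r+1}Q^{-1/2}$. The $2^m$ terms together contribute at most $4^JQ^{-1/2}$ in expectation. Summing over $u,v$ proves (ii). ∎

PROOF OF THEOREM 2(b). Suppose $\pi_j$, of length $N$, has been chosen, and put $p=j+1$. We will find $n\ge j$ and a $(j,\gamma_j)$-thinning $\pi_{j+1}$ of length $pn$ such that
$$\bar\beta(\pi_{j+1})\le\bar\beta(\pi_j)+\gamma_j,\qquad \log W(\pi_{j+1},n)\le(1+8/p)\,s(n). \tag{5}$$
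Lemma 1 will then give (1), as well as $\log C(n,1/p)\le(1+8/p)s(n)$ at each stage. So $h_s\le1$.

It suffices to construct, along some sequence $n\to\infty$, a random $\pi'$ which obeys the bound on $W$, is a thinning with probability tending to 1, and satisfies $\mathbb E(\beta(\pi')-\beta(\pi_j))^+\to0$ uniformly over machines. Averaging over the scheme and applying Markov's inequality then yields (5).

Suppose first that $s(n)=O(\log n)$. There are arbitrarily large $n=Np^i$ with $s(pn)\le(1+1/p)s(n)$, since otherwise $s(Np^i)$ would grow exponentially in $i$. Apply Lemma 2 with
$$k=pn/N,\qquad M=\big\lceil2^{(1+1/p)s(pn)}\big\rceil\ge pn .$$
The logarithm of the number of tests of one machine is at most $2\log(pn)+2^{s(pn)}=o(M)$. So for every fixed $\gamma>0$ the failure probabilities, summed over these tests, tend to 0 uniformly in the machine. Also $\log W(\pi',n)\le(1+1/p)^2s(n)+O(1)$, as required.

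Otherwise there is a sequence of multiples $n$ of $pN$ along which $s(n)/\log n\to\infty$. Let $b+\kappa x\ge s(x)$ be a supporting line at $n$. Thus $b,\kappa\ge0$ and $b+\kappa n=s(n)$. Put
$$L=n/p,\quad J=p^2,\quad \lambda=\lceil\kappa L+s(n)/p^2\rceil,\quad Q=2^\lambda,\quad d=\lceil b/\lambda\rceil+1 .$$
Then $s((r+1)L)\le b+(r+1)\kappa L\le(r+d)\lambda$, which is (4). Apply Lemma 3 to $\pi_j^{L/N}$. Since $Q$ grows faster than any power of $n$, the bounds in (i) and (ii) tend to 0. Finally,
$$\log W(\pi',n)\le\log(pn)+b+(p+3)\lambda\le(1+7/p)s(n)+O(\log n),$$
which gives (5) for large $n$. ∎

---

We turn to the positive results. The machine will build up *records* $D_1,D_2,\dots$. Each is a function of finitely many observed outputs, and is kept forever once it is complete. It is enough that the records determine $X_0$. The machine need not know how they do so.

**LEMMA 4.** *Suppose the records can be computed and kept within memory $s$, and that the number of unused bits tends to infinity with time. Then there is a machine with memory $s$ that works for every process for which $X_0$ is almost surely a function of the records.*

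PROOF. We define bits $g_1,g_2,\dots$ in turn. Let $V_j=(D_1,\dots,D_j,g_1,\dots,g_{j-1})$, and let $m_j$ be a time by which it is complete. Choose $M_j>m_j$ so that at least $m_j+j+2$ bits are unused by the records at all times from $M_j$ on.

For $a=1,\dots,2^{m_j+j}$, the machine stores $X_{aM_j}^{aM_j+m_j}$ temporarily and checks whether $V_j\circ T^{aM_j}=V_j$. It sets $g_j=X_{aM_j}$ at the first match, and $g_j=0$ if there is none. The spare bits hold the window, one flag, and $g_1,\dots,g_j$. The guess is the majority of the bits $g_j$ completed so far.

Let $\alpha$ be the first match when the search is not cut off. It is the first return time, under $T^{M_j}$, to the current atom of $V_j$. The first return map preserves the measure on each atom, so $\mathbb E(X_{\alpha M_j}\mid V_j)=\mathbb E(X_0\mid V_j)$. There are at most $2^{m_j}$ atoms, and Kac's lemma gives $\mathbb E\alpha\le2^{m_j}$. The cutoff therefore matters with probability at most $2^{-j}$, and
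$$\mathbb E\,\big|\mathbb E(g_j\mid V_j)-\mathbb E(X_0\mid V_j)\big|\le2^{-j}.$$
By martingale convergence and the hypothesis, $\mathbb E(g_j\mid V_j)\to X_0$ almost surely. The variables $g_j-\mathbb E(g_j\mid V_j)$ are bounded martingale differences, so their averages tend to 0 almost surely. The averages of the $g_j$ therefore tend to $X_0$. ∎

PROOF OF THEOREM 1, SECOND PART. Take $D_j=X_{jK}$, with $K$ so large that $\lfloor m/K\rfloor\le s(m)/2$ for all $m$. If $X$ is deterministic then so is $(X_{jK})_{j\in\mathbb Z}$, and Lemma 4 applies. ∎

We now describe the records for Theorem 2(a). There are three difficulties. The lengths at which $C(n,\delta)$ is small are unknown and may be very sparse. At those lengths we know only an approximate covering. And the $s(n)$ bits are not yet available while the first part of $X_1^n$ is being read.

Put $\rho(x)=s(x)/x$, which is nonincreasing and tends to 0. Choose $x_0$ with $s(x_0)\ge1$ and $\rho(x_0)\le1$. Following a standard way of discretizing a concave function, let $x_{i+1}$ be the least $x$ with
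$$s(x)\ge2s(x_i)\quad\text{and}\quad\rho(x)\le\rho(x_i)/2 .$$
Call $[x_i,x_{i+1}]$ *cell $i$*. On it $s\ge2^i$ and $\rho\le2^{-i}$. Suppose $x$ is in cell $i$ and $m$ is in cell $j$, where times $m<x_0$ are counted in cell 0. Comparing values of $s$ when $x\le m$, and values of $\rho$ when $m\le x$, we get
$$\rho(x)\min(m,x)\le\min(1,2^{1-|i-j|})\,s(m). \tag{6}$$

Across each cell, one of $s,\rho$ changes by a factor of exactly 2. Let $G_{i,q}$ consist of $q+1$ points, including the endpoints, which divide this change into $q$ equal ratios. For every $n$ in the cell there is an $x\in G_{i,q}$ with
$$s(n)\le2^{1/q}\rho(x)\min(n,x). \tag{7}$$
(Take the nearest point at or below $n$ in the case of $s$, and at or above $n$ in the case of $\rho$.)

The scheme tosses its coins independently for different cells. For cell $i$ it draws $q_i\ge1$ with $\mathbb P\{q_i=q\}=2^{-q}$. If $q=q_i\ge2$ and $i\ge20q$, it draws $x$ uniformly from $G_{i,q}$ and sets
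$$K=\Big\lceil\frac1{(q-1)\rho(x)}\Big\rceil,\qquad R=\lfloor x/K\rfloor .$$
Note that $2q\le K\le x$. It draws $k$ uniformly from $\{0,\dots,R-1\}$ and $t$ uniformly from $\{1,\dots,q\}$. The *samples* are the words
$$Z_a=X_{aK+t}^{aK+t+q-1}\in\mathbb F_2^q .$$
Finally it draws independent matrices $\Lambda_1,\dots,\Lambda_k$ over $\mathbb F_2$, each with $q$ columns and $q+\lfloor k/q\rfloor$ rows. The first $q+\lfloor a/q\rfloor$ rows of $\Lambda_a$ are uniform and the others are zero. The record of the cell is
$$\Lambda_1Z_1+\dots+\Lambda_kZ_k .$$

This record is actually computed only if the cell is *active*. By this we mean that $q_i\ge2$, $i\ge20q_i$, and
$$|i-i'|>20(q_i+q_{i'})\quad\text{for all }i'\ne i\text{ with }q_{i'}\ge2 .$$

**LEMMA 5.** *At time $m$ the active cells leave at least $\min(s(m)/2,\sqrt{s(m)})$ of the $s(m)$ bits unused.*

PROOF. A record is a linear form in the outputs and is accumulated one output at a time. It needs no memory before time $K$. Afterwards it needs at most
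$$q+\frac{\min(m,x)}{Kq}\le q+\Big(1-\frac1q\Big)\rho(x)\min(m,x) \tag{8}$$
bits. For $m\ge K$ we have $1\le(q-1)\rho(x)\min(m,x)$, so (8) is at most $q^2\rho(x)\min(m,x)$.

Let $m$ be in cell $j$. By (6), an active cell with $|i-j|>10q_i$ uses at most $2^{-|i-j|/2}s(m)$ bits. The sum of these bounds over $|i-j|>D$ is at most $5\cdot2^{-D/2}s(m)$, for any positive integer $D$. If all active cells are of this kind, take $D=20$.

Otherwise some active cell has $|i-j|\le10q$, where $q=q_i$. Then $j\ge10q$, so $s(m)\ge2^{10q}$. Every other active cell has $|i'-j|>10q+20q_{i'}$. By (6) and (8), the total is at most
$$q+(1-1/q)s(m)+5\cdot2^{-5q}s(m)\le\big(1-\tfrac1{2q}\big)s(m),$$
and $s(m)/(2q)\ge\sqrt{s(m)}$. ∎

**LEMMA 6.** *If $X$ is ergodic and $h_s(X)<1$, then for almost every outcome of the coins, $X_0$ is almost surely a function of the records of the active cells.*

Theorem 2(a) follows from Lemmas 4, 5 and 6. For Lemma 6 we need two further lemmas, which show that a suitable record reveals the unrecorded sample $Z_0$ on a set of definite measure.

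Fix $X$, and numbers $h_s(X)<\theta_0<\theta_1<\theta<1$. Given $q,x,k$, call a value $z_0^k$ of positive probability *regular* if
$$\mathbb P\{Z_0^b=z_0^b\mid Z_{b+1}^k=z_{b+1}^k\}\ge2^{-\theta(b+1)/q}\qquad(0\le b\le k). \tag{9}$$
Let $E_{k,t}$ be the event that $Z_0^k$ is regular. We allow $t=0$ in this notation. By stationarity $E_{k,t}=T^{-t}E_{k,0}$.

**LEMMA 7.** *There is a $c>0$ with the following property. For every large $q$ there are infinitely many $i$ such that, for some $x\in G_{i,q}$, at least $cR$ of the values $0\le k<R$ have $\mathbb P(E_{k,0})\ge c$.*

PROOF. Take $q$ large, and then $0<\delta<1/64$ small, so that
$$\theta_0\,2^{1/q}\frac q{q-1}+q^2H(32\delta)<\theta_1. \tag{10}$$
There are infinitely many $n$ with $\log C(n,\delta)\le\theta_0s(n)$. We let $n\to\infty$ among these, and choose $x$ by (7).

Concatenation gives $C(ln,\delta)\le C(n,\delta)^l$. Restriction to the best of $\lfloor n/m\rfloor$ disjoint windows gives $C(m,2\delta)\le C(n,\delta)$ for $m\le n$. Put $n'=\lfloor x\rfloor$ if $x\le n$, and $n'=n\lfloor x/n\rfloor$ otherwise. In both cases $x/2\le n'\le x$ and
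$$\log C(n',2\delta)\le\theta_0\,2^{1/q}\rho(x)(n'+1).$$
Let $r=\lfloor n'/K\rfloor$. As $n\to\infty$ we have $K\rho(x)\to1/(q-1)$, $r\to\infty$, and $n'/(rK)\to1$. Also $R/3\le r\le R$ for large $n$.

Approximate $X_1^{n'}$ by the nearest word of an optimal set. For $0\le o\le K-q$, consider the $rq$ positions
$$(a-1)K+o+l,\qquad 1\le a\le r,\quad 1\le l\le q.$$
Each position belongs to at most $q$ of these patterns. So on some pattern the expected number of errors is at most $2\delta n'q/(K-q+1)\le8\delta rq$. The outputs on any pattern have the law of $Z_1^r$. By Markov's inequality, $Z_1^r$ lies with probability at least $3/4$ in a set $\Gamma$ with
$$|\Gamma|\le C(n',2\delta)\,2^{rqH(32\delta)} .$$
By (10), $\log|\Gamma|+2\le\theta_1r/q$ for large $n$.

Let $F_a$ be minus the logarithm of the probability of the observed value of $Z_a^r$, so that $F_1\ge\dots\ge F_{r+1}=0$. The members of $\Gamma$ of probability less than $1/(4|\Gamma|)$ have total probability at most $1/4$. Thus $F_1\le\theta_1r/q$ with probability at least $1/2$.

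We now use the covering argument of the maximal ergodic theorem, as in Lemma 5 of [11]. Call $a\le r$ *bad* if $F_a-F_{a+b+1}>\theta(b+1)/q$ for some $0\le b\le r-a$. Take the first bad $a$ and its interval $[a,a+b]$, then the first bad index beyond this interval, and so on. These disjoint intervals cover the bad indices, and the drops of $F$ across them add up to at most $F_1$. So there are at most $qF_1/\theta$ bad indices.

The expected fraction of indices that are not bad is therefore at least $c_1=(1-\theta_1/\theta)/2$. The probability that $a$ is not bad is $\mathbb P(E_{r-a,0})$. Hence at least $c_1r/2$ of the values $k<r$ have $\mathbb P(E_{k,0})\ge c_1/2$. Take $c=c_1/6$. ∎

**LEMMA 8.** *There are numbers $\eta_q\to0$ with the following property. Given $q,x,k,t$, with probability at least $1/2$ over the matrices there is a function $\hat Z$ of the record, with values in $\mathbb F_2^q\cup\{?\}$, such that $\hat Z\ne{?}$ on $E_{k,t}$ and $\mathbb P\{\hat Z\notin\{Z_0,?\}\}\le\eta_q$.*

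PROOF. If some regular $z_0^k$ would produce the observed record, let $\hat Z$ be the $z_0$ of the first such word. Otherwise let $\hat Z={?}$. Clearly $\hat Z\neq{?}$ on $E_{k,t}$. An error requires a regular word $z$ with $z_0\ne Z_0$ and the same record as $Z$. Let $b$ be the last index at which $z$ and $Z$ differ.

If $b=0$, then $z_0$ has conditional probability at least $2^{-\theta/q}>1/2$ given $Z_1^k$. At most one value has this property. The probability that there is one and that $Z_0$ differs from it is at most $1-2^{-\theta/q}\le1/q$.

Fix $Z$ and $b\ge1$. By (9), at most $2^{\theta(b+1)/q}$ regular words agree with $Z$ after $b$. For each of them that differs from $Z$ at $b$, the vector $\Lambda_b(z_b-Z_b)$ is uniform on its first $q+\lfloor b/q\rfloor$ coordinates and independent of the other matrices. So the two records agree with probability at most $2^{-q-\lfloor b/q\rfloor}$.

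The probability of error, averaged over the matrices, is thus at most
$$\frac1q+\sum_{b\ge1}2^{\theta(b+1)/q-q-\lfloor b/q\rfloor}\le\frac1q+\frac{2^{2-q}}{1-2^{-(1-\theta)/q}} .$$
This tends to 0. Let $\eta_q$ be twice the right side. ∎

PROOF OF LEMMA 6. Fix $\gamma>0$ and a measurable function $\psi$ of the process with values in $[0,1]$. We claim that for almost every outcome of the coins there is a function $g$ of the active records, with values in $\{0,1,?\}$, such that
$$\mathbb P\{g=1-X_0\}\le2\gamma,\qquad \mathbb E(\psi;\,g\ne{?})\ge c\,\mathbb E\psi-\gamma. \tag{11}$$

By the mean ergodic theorem, choose $t_0$ with
$$\Big\|\frac1{t_0}\sum_{t=1}^{t_0}\psi\circ T^{-t}-\mathbb E\psi\Big\|_1\le\gamma .$$
Then for every event $E$ of probability at least $c$, some $1\le t\le t_0$ has $\mathbb E(\psi;T^{-t}E)\ge c\,\mathbb E\psi-\gamma$.

Choose $q\ge t_0$ so large that Lemma 7 applies and $\eta_q\le\gamma$. Since $X$ is deterministic, we can also require that for every $1\le t\le t_0$, some function $G_t(X_t^{t+q-1})$ equals $X_0$ with probability at least $1-\gamma$.

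Take a cell $i\ge20q$ given by Lemma 7. Call it *successful* if it is active and its coins fall as follows:

- $q_i=q$, and $x$ is as in Lemma 7;
- $\mathbb P(E_{k,0})\ge c$;
- $t\le t_0$ and $\mathbb E(\psi;E_{k,t})\ge c\,\mathbb E\psi-\gamma$;
- the matrices are as in Lemma 8.

A successful cell gives (11), with $g=G_t(\hat Z)$ and $G_t(?)={?}$.

The four conditions hold with probability at least $2^{-q}c/(2q(q+1))$. Given them, the other cells prevent $i$ from being active independently of one another. Each does so with probability at most $1/2$, and these probabilities add up to at most $40(q+2)$. So the probability of success is bounded below, uniformly over infinitely many $i$.

By Fatou's lemma, infinitely many cells are successful with positive probability. Changing the coins of finitely many cells affects the success of only finitely many cells. Kolmogorov's zero–one law shows that the probability is 1, and the claim follows.

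Now fix an outcome of the coins for which the claim holds for all rational $\gamma>0$ and all $\psi$ in a countable $L^1$-dense family. Let $\mathcal F$ be the $\sigma$-field of the active records, and put
$$\Delta=\min\big(\mathbb P\{X_0=0\mid\mathcal F\},\ \mathbb P\{X_0=1\mid\mathcal F\}\big).$$
Choose $\psi$ in the family with $\|\psi-\Delta\|_1\le\gamma$, and take $g$ from (11). Since $g$ is $\mathcal F$-measurable,
$$2\gamma\ \ge\ \mathbb P\{g=1-X_0\}\ \ge\ \mathbb E(\Delta;\,g\ne{?})\ \ge\ c\,\mathbb E\Delta-3\gamma .$$
The constant $c$ does not depend on $\gamma$. Hence $\Delta=0$ almost surely, and $X_0$ is a function of the records. ∎
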